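# On the Spurious Valleys of Dynamic Output-Feedback LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic output-feedback linear quadratic regulator (dLQR) has at most one observable stationary point, and its feasible set has at most two connected components. We ask how many components its sublevel sets can have. Below the best reduced-order cost, we show that the suboptimal components correspond one-to-one, with equal depths, to the components of a sublevel set of an explicit Riccati function on real projective space. Gradient flow diverges in each of these spurious valleys. A stable plant with $2k$ states can have $2^{k-1}$ of them, whereas sublevel sets of the linear quadratic Gaussian cost have at most two components. Deciding whether a dLQR sublevel set is disconnected is NP-hard, even with one input and one output. One additional controller state makes every sublevel set connected.

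## I. Introduction

Policy gradient methods improve a controller through small changes that lower its cost. Their continuous-time limit cannot leave the component of a sublevel set in which it starts. A component whose infimum is suboptimal is called a *spurious valley* [1]. It defeats local search even if it contains no stationary point.

Linear quadratic control is the standard benchmark for such questions. State-feedback LQR is gradient dominated [2] and has no spurious valleys. Structured static feedback can have exponentially many stabilizing components [3], and static output-feedback stabilization is NP-hard [4].

Full-order dynamic controllers behave much better. For linear quadratic Gaussian (LQG) control, the stabilizing set [5] and every strict sublevel set [6] have at most two components, which a similarity transformation exchanges. Every local minimum of the full-order LQG cost is global [7]. The connectivity results rest on the change of variables of [8], which also underlies the convex liftings of [9], [10] and is examined topologically in [11].

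In dLQR, the controller starts from a prescribed random state. Duan, Cao, Zheng, and Zhao [12], [13] observed that the cost then depends on the controller coordinates. They computed the optimal similarity transformation and proved that an observable stationary point is unique. An observer-based parameterization is studied in [14]. The optimal transformation lies in only one of the two components of $\mathrm{GL}_n$. To our knowledge, the landscape over the other component has not been studied.

This paper determines its valleys. Specifically,

1. We classify the spurious valleys below the best reduced-order cost, compute their depths, and show that gradient flow diverges in them.
2. We prove that there are no spurious valleys if the controller has an extra state or the initial cross-correlation is singular.
3. We show that the number of valleys can be exponential in the state dimension, and that detecting one is NP-hard.

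Section II states the problem, and Section III gives a convex formulation of the cost. Section IV classifies the valleys, Section V treats their number and complexity, and Section VI concludes. Proofs are in the Appendix.

**Notation:** $\mathbb{RP}^{n-1}$ is the set of classes $[v]=\{v,-v\}$ of unit vectors in $\mathbb R^n$. For a matrix $H$ acting on controller states, $\bar H:=\mathrm{diag}(I_n,H)$. The all-ones vector is $\mathbf 1$.

## II. Problem Statement

### A. The dLQR Problem

Consider the plant and a controller $\mathsf K=(A_{\mathsf K},B_{\mathsf K},C_{\mathsf K})$ of order $q$:
$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t, & y_t&=Cx_t,\\
\xi_{t+1}&=A_{\mathsf K}\xi_t+B_{\mathsf K}y_t, & u_t&=C_{\mathsf K}\xi_t,
\end{aligned}
$$
where $x_t\in\mathbb R^n$ and $\xi_t\in\mathbb R^q$. The setting of [12] is $q=n$. The pair $(x_0,\xi_0)$ has a fixed second-moment matrix $X$ with blocks $X_{ij}$. Put
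$$
\mathcal A_{\mathsf K}=\begin{bmatrix}A&BC_{\mathsf K}\\B_{\mathsf K}C&A_{\mathsf K}\end{bmatrix},\qquad
\mathcal Q_{\mathsf K}=\mathrm{diag}(Q,\,C_{\mathsf K}^\top RC_{\mathsf K}).
$$
On the stabilizing set $\mathbb K=\{\mathsf K:\rho(\mathcal A_{\mathsf K})<1\}$, the cost is
$$
J(\mathsf K)=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)=\mathrm{Tr}(P_{\mathsf K}X),
$$
where $P_{\mathsf K}=\mathcal Q_{\mathsf K}+\mathcal A_{\mathsf K}^\top P_{\mathsf K}\mathcal A_{\mathsf K}$. The following hypotheses of [12] hold throughout.

**Assumption 1.** $Q\succeq0$, $R\succ0$, $X\succ0$, and $C$ has full row rank. The pair $(A,B)$ is controllable, and both $(C,A)$ and $(Q^{1/2},A)$ are observable.

Similarity transformations are written $\mathscr T_T(\mathsf K)=(TA_{\mathsf K}T^{-1},TB_{\mathsf K},C_{\mathsf K}T^{-1})$. The fixed transformation $T=X_{22}^{-1/2}$ is a linear isomorphism of the parameter space, so we normalize
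$$
X_{22}=I_q,\qquad N:=X_{12},\qquad \Delta:=X_{11}-NN^\top\succ0 .
$$

### B. The Stationary Point and Spurious Valleys

Let $\hat P$ and $K^\star$ be the Riccati solution and gain of state-feedback LQR, with $u=-K^\star x$. Set $\hat R=R+B^\top\hat PB$ and $\Omega=K^{\star\top}\hat RK^\star$. By [13, Proposition 3], for every $W\succ0$ the equation
$$
\Sigma=W+A\Sigma A^\top-A\Sigma C^\top(C\Sigma C^\top)^{-1}C\Sigma A^\top \tag{1}
$$
has a unique positive definite solution $\Sigma_W$, and $A-L_WC$ is stable, where
$$
V_W=C\Sigma_WC^\top,\qquad L_W=A\Sigma_WC^\top V_W^{-1}.
$$
Define
$$
\Psi(W)=\mathrm{Tr}(\Omega\Sigma_W),\qquad \mathsf K_W=(A-BK^\star-L_WC,\;L_W,\;-K^\star).
$$
For $q=n$, an observable stationary point can exist only if $N$ is invertible, and it then equals $\mathsf K^\star:=\mathscr T_{N^{-1}}(\mathsf K_\Delta)$ [12, Theorem 2].

For $\gamma\le\infty$, let $\mathbb K_\gamma=\{\mathsf K\in\mathbb K:J(\mathsf K)<\gamma\}$. A component $\mathcal C$ of $\mathbb K_\gamma$ is a *spurious valley* if $\inf_{\mathcal C}J>\inf_{\mathbb K}J$.

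**Problem 1.** Determine the spurious valleys of $\mathbb K_\gamma$ and the infimum of $J$ on each.

## III. Convex Formulation of the dLQR Cost

Say that $P$ *certifies* $\mathsf K$ if
$$
P\succ0,\qquad P\succ\mathcal Q_{\mathsf K}+\mathcal A_{\mathsf K}^\top P\mathcal A_{\mathsf K}. \tag{2}
$$
This condition is open, and it is convex in each of $P$ and $\mathsf K$ separately. It implies $\mathsf K\in\mathbb K$ and $P\succeq P_{\mathsf K}$. Conversely, for $\mathsf K\in\mathbb K$, adding $\varepsilon I$ to $\mathcal Q_{\mathsf K}$ in the Lyapunov equation gives certificates that tend to $P_{\mathsf K}$.

Let $\Theta$ consist of the triples $\theta=(\tilde{\mathsf K},S,G)$ in which $\tilde{\mathsf K}$ has order $n$ and is certified by
$$
\tilde P_\theta=\begin{bmatrix}S+G&-G\\-G&G\end{bmatrix}.
$$
In particular $S,G\succ0$. For $\Pi\in\mathbb R^{n\times q}$ and $H=G^{-1}\Pi$, define
$$
\begin{aligned}
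c(\theta,\Pi)&:=\mathrm{Tr}(\bar H^\top\tilde P_\theta\bar HX)
=c_0(\theta)+\|G^{-1/2}\Pi-G^{1/2}N\|_F^2,\\
c_0(\theta)&:=\mathrm{Tr}(SX_{11})+\mathrm{Tr}(G\Delta).
\end{aligned} \tag{3}
$$
Thus $c$ bounds the cost of $\tilde{\mathsf K}$ started at $H\xi_0$. For a unit vector $v$, let
$$
c_v(\theta):=\min_{\Pi v=0}c(\theta,\Pi)=c_0(\theta)+v^\top N^\top GNv .
$$

**Proposition 1.**

(a) There are global coordinates in which $\Theta$ is an open convex set and $c$ is jointly convex in $(\theta,\Pi)$. Hence $c_0$ and $c_v$ are convex.

(b) For $q=n$, the map $(\theta,\Pi)\mapsto(\mathscr T_{H^{-1}}(\tilde{\mathsf K}),\bar H^\top\tilde P_\theta\bar H)$ is a homeomorphism from $\Theta\times\mathrm{GL}_n$ onto the certified pairs $(\mathsf K,P)$ with $P_{12}$ invertible. It satisfies $P_{12}=-\Pi$ and $\mathrm{Tr}(PX)=c(\theta,\Pi)$.

(c) The infima of $c_0$ and $c_v$ over $\Theta$ are, respectively,
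$$
\begin{aligned}
J^\star&:=\mathrm{Tr}(\hat PX_{11})+\Psi(\Delta),\\
\phi(v)&:=\mathrm{Tr}(\hat PX_{11})+\Psi(\Delta+Nvv^\top N^\top).
\end{aligned} \tag{4}
$$

(d) For $q=n$, $\inf_{\mathbb K}J=J^\star$. If $N$ is invertible, then $J(\mathsf K^\star)=J^\star$.

The coordinates in (a) are those of [8]. In LQG, the factor $\mathrm{GL}_n$ does not affect the cost, which gives the bound of two components in [6]. Here it enters the cost, and we must study a convex set cut by the hypersurface $\det\Pi=0$. Part (d) also answers the optimality question left for future work in [12].

## IV. Structure of Spurious Valleys

### A. Classification

The number $\phi(v)$ is the best cost once the scalar $v^\top\xi_0$ is erased from the controller's initial state. Evaluating it requires one solution of (1). For $q=n$, put
$$
\mathbb V_\gamma=\{[v]\in\mathbb{RP}^{n-1}:\phi(v)<\gamma\}.
$$
Let $J_{\rm red}$ be the infimal cost of a stabilizing controller of order $n-1$ started at $H\xi_0$, where $H\in\mathbb R^{(n-1)\times n}$ is free. Set $J_{\rm red}=\infty$ if there is no such controller. Order zero means $u=0$.

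**Theorem 1.** Suppose $q=n$, $N$ is invertible, and $\mathsf K^\star$ is observable. Then $\min\phi>J^\star$, and the following hold for $J^\star<\gamma\le\infty$.

(a) Every component of $\mathbb K_\gamma$ that does not contain $\mathsf K^\star$ is a spurious valley.

(b) There is an injection $\mathcal C\mapsto\mathcal V$ from the spurious valleys of $\mathbb K_\gamma$ to the components of $\mathbb V_\gamma$ such that
$$
\inf_{\mathcal C}J=\inf_{\mathcal V}\phi .
$$

(c) If $\gamma\le J_{\rm red}$, this injection is a bijection.

In particular, if no controller of order $n-1$ stabilizes the plant, then $\mathbb K$ has two components, with unequal infima $J^\star$ and $\min\phi$.

Intuitively, a controller in a valley reads $\xi_0$ with the wrong orientation, so one direction of its initial state is misleading. It can approach the cost of ignoring that direction, but only through an unbounded similarity transformation.

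**Corollary 1.** Under the hypotheses of Theorem 1, let $\mathcal C$ be a spurious valley of $\mathbb K_\gamma$ with $\gamma\le J_{\rm red}$. Then $\mathcal C$ contains no stationary point. For any fixed inner product on the parameters, gradient flow started in $\mathcal C$ exists for all time, remains in $\mathcal C$, and satisfies $\|\mathsf K(t)\|\to\infty$.

**Example 1.** The two examples of [12] have $B=C=R=1$, $Q=5$, $X_{11}=X_{22}=1$, and $X_{12}=0.25$. Here $\Sigma_W=W$, so $\phi=\hat P+\Omega$.

For $A=1.1$, the two components of $\mathbb K$ have infima $J^\star\approx11.91$ and $\phi\approx12.31$. For $A=0.9$, we get $J^\star\approx9.36$, $\phi\approx9.61$, and $J_{\rm red}\approx26.32$. Although $\mathbb K$ is connected in this second case, there is a spurious valley at every level in $(\phi,J_{\rm red}]$. $\square$

### B. Settings without Spurious Valleys

**Theorem 2.**

(a) If $q\ge n+1$, then $\inf_{\mathbb K}J=J^\star$, and $\mathbb K_\gamma$ is connected for every $\gamma>J^\star$.

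(b) If $q=n$ and $N$ is singular, then $\mathbb K_\gamma$ has at most two components, and $J$ has infimum $J^\star$ on each.

By (b), spurious valleys require an invertible $X_{12}$, the same condition that the observable stationary point requires. By (a), appending one state with an independent zero-mean initial value removes all valleys and leaves $J^\star$ unchanged. A spare state is also used to join components in [5], [6], for similarity-invariant sets.

## V. Number and Complexity of Spurious Valleys

Both results of this section use the plant
$$
y_{t+\ell}=\alpha y_t+u_t,\qquad y_t,u_t\in\mathbb R^d,\quad\alpha>0, \tag{5}
$$
with state $x_t=(y_t,\dots,y_{t+\ell-1})$ and weights $R=I$ and $Q=\frac{\alpha^2}{1+\alpha^2}C^\top C$. These data meet the requirements of Assumption 1. Substitution in the LQR Riccati equation gives
$$
\hat P=\alpha^2I,\qquad K^\star=\tfrac{\alpha^3}{1+\alpha^2}C,\qquad \Omega=\omega C^\top C,\qquad \omega:=\tfrac{\alpha^6}{1+\alpha^2}.
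$$
Since $K^\star$ is a nonzero multiple of $C$, every $\mathsf K_W$ is observable. Moreover,
$$
\phi(v)=\alpha^2\,\mathrm{Tr}X_{11}+\omega\,\mathrm{Tr}V_{\Delta+Nvv^\top N^\top}. \tag{6}
$$

**Example 2.** Take $\ell=d=1$ and $X_{11}=1$. As $\Delta\to0$, the ratio $\phi/J^\star$ tends to $1+\alpha^4/(1+\alpha^2)$. A valley can therefore be worse than the optimum by an arbitrarily large factor. $\square$

**Theorem 3.** For every $k\ge1$, there is a dLQR problem with $q=n=2k$, an open-loop stable plant, and an observable stationary point, such that some $\mathbb K_\gamma$ has at least $2^{k-1}$ spurious valleys.

**Theorem 4.** Given rational data $(A,B,C,Q,R,X,\gamma)$ with $q=n$, it is NP-hard to decide whether $\mathbb K_\gamma$ is disconnected. This remains true for single-input single-output problems that have an observable stationary point and satisfy $J_{\rm red}=\infty$.

For these instances, two Riccati equations give the optimum on one component of $\mathbb K$. Comparing the infimum on the other component with a given number is NP-hard. Unlike the results of [3], [4], Theorems 3 and 4 concern unstructured controllers of full order.

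## VI. Conclusion

Uniqueness of the observable stationary point does not make the dLQR landscape benign. Its spurious valleys are governed by the cost of forgetting one direction of the initial controller state. They can be exponentially numerous and are NP-hard to detect, and one extra controller state removes them.

Two questions remain. Above $J_{\rm red}$, Theorem 1 lists all possible valleys but does not say which have merged with the optimal component. The valleys in Theorem 3 lie close to the optimal cost, and we do not know whether exponentially many can lie a constant factor above it.

## Appendix

### A. Useful Lemmas

The first lemma is the classical separation argument, with a gap statement added.

**Lemma 1.** Let $W\succ0$ and $F=A-L_WC$, and let $G_W$ solve $G_W=\Omega+F^\top G_WF$.

(a) The cost of $\mathsf K_W$ from $(x,\xi)$ is $x^\top\hat Px+(x-\xi)^\top G_W(x-\xi)$, and $\mathrm{Tr}(G_WW)=\Psi(W)$. Also, $G_W\succ0$ if and only if $\mathsf K_W$ is observable.

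(b) Every stabilizing controller, of any order, satisfies
$$
\mathrm{Tr}(P_{\mathsf K,11}W)\ge\mathrm{Tr}(\hat PW)+\Psi(W).
$$

(c) If $\mathsf K_W$ is controllable and observable, the difference between the two sides in (b) is bounded away from zero over stabilizing controllers of order less than $n$.

*Proof.* We use the identity
$$
x^\top Qx+u^\top Ru+(Ax+Bu)^\top\hat P(Ax+Bu)-x^\top\hat Px=\|\hat R^{1/2}(u+K^\star x)\|^2. \tag{7}
$$
Under $\mathsf K_W$, the error $x-\xi$ evolves by $F$, and summing (7) gives the cost. Equation (1) yields
$$
\Sigma_W=W+F\Sigma_WF^\top,\qquad F\Sigma_WC^\top=0, \tag{8}
$$
so $\mathrm{Tr}(G_WW)=\Psi(W)$. The pairs $(K^\star,F)$ and $(K^\star,F-BK^\star)$ have the same unobservable subspace. This proves (a).

For (b), add white noise $w_t$ of covariance $W$ to the state equation. The stationary mean stage cost is $\mathrm{Tr}(P_{\mathsf K,11}W)$. Let $e_{t+1}=Fe_t+w_t$ be stationary, and put $\nu=Ce$ and $\hat x=x-e$. Then
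$$
\hat x_{t+1}=A\hat x_t+Bu_t+L_W\nu_t,\qquad y_t=C\hat x_t+\nu_t. \tag{9}
$$
By (8), $e_t$ has covariance $\Sigma_W$ and is uncorrelated with $\nu_s$ for $s<t$. In particular, $\nu$ is white.

The pair $(\hat x,\xi)$ has state matrix $\mathcal A_{\mathsf K}$ and is driven by $\nu$ alone. Hence $u_t+K^\star\hat x_t=\sum_{j\ge1}h_j\nu_{t-j}$ for some matrices $h_j$. Taking expectations in (7) gives
$$
\mathrm{Tr}(P_{\mathsf K,11}W)=\mathrm{Tr}(\hat PW)+\Psi(W)+\sum_{j\ge1}\|\hat R^{1/2}h_jV_W^{1/2}\|_F^2 ,
$$
which proves (b).

By (9), each coefficient of the transfer series $\nu\mapsto u$ and $\nu\mapsto y$ is a fixed affine function of finitely many $h_j$. The second series has constant term $I$, and the controller's transfer series is the first times the inverse of the second. Thus each Markov parameter of $\mathsf K$ is a fixed polynomial in finitely many $h_j$. The value $h=0$ corresponds to $\mathsf K_W$.

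If (c) failed, the Hankel matrices with $n\times n$ blocks of a sequence of controllers of order less than $n$ would converge to that of $\mathsf K_W$. The former have rank less than $n$ and the latter has rank $n$, a contradiction. ∎

By (a) and (b), $\Psi$ is a minimum of linear functions. It is therefore concave, hence continuous, on $W\succ0$.

**Lemma 2.** Let $P$ certify $\mathsf K$. Suppose $H\Xi=I_r$, and that $E=\Xi H$ satisfies $P_{12}E=P_{12}$ and $P_{22}E=E^\top P_{22}$. Then:

(a) $\tilde P=\bar\Xi^\top P\bar\Xi$ certifies $(HA_{\mathsf K}\Xi,HB_{\mathsf K},C_{\mathsf K}\Xi)$, and $\bar H^\top\tilde P\bar H\preceq P$.

(b) $P$ certifies $(EA_{\mathsf K}E,EB_{\mathsf K},C_{\mathsf K}E)$.

Consequently, when $q=n$, every certificate with singular $P_{12}$ satisfies $\mathrm{Tr}(PX)\ge J_{\rm red}$.

*Proof.* The hypotheses say that $\bar E$ is an orthogonal projector for the inner product defined by $P$. Hence $\bar H^\top\tilde P\bar H=\bar E^\top P\bar E\preceq P$, and
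$$
\mathcal Q_{\mathsf K}+\mathcal A_{\mathsf K}^\top\bar E^\top P\bar E\mathcal A_{\mathsf K}\prec P .
$$
Congruence by $\bar\Xi$ gives (a). For (b), evaluate the left side at $\bar Ez$, where $z\neq0$. The result is zero if $\bar Ez=0$. Otherwise it is less than $z^\top\bar E^\top P\bar Ez$. In both cases it is less than $z^\top Pz$.

Finally, if $P_{12}z=0$ with $z\ne0$, apply (a) to a rank factorization of the $P_{22}$-orthogonal projector with kernel $\mathbb Rz$. ∎

**Lemma 3.** Let $\mathcal O$ be open in a product $\mathcal X\times\mathcal Y$ of manifolds, and suppose its nonempty fibers over $\mathcal X$ are connected. Then the components of $\mathcal O$ are the preimages of the components of its projection to $\mathcal X$.

*Proof.* Each component of $\mathcal O$ is open and is a union of fibers. The projections of the components are therefore open, connected, and disjoint. ∎

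**Lemma 4.** Let $Y_0\in\mathbb R^{n\times n}$, $M=Y_0^\top Y_0$, $0<r\le\infty$, and $\mathcal B=\{Y:\|Y-Y_0\|_F^2<r\}$.

(a) The set $\{[v]:v^\top Mv<r\}$ is connected if nonempty.

(b) If $Y_0$ is invertible, each of $\mathcal B^\pm=\{Y\in\mathcal B:\pm\det(Y_0^\top Y)>0\}$ is connected if nonempty. The set $\mathcal B^-$ is nonempty exactly when $\lambda_{\min}(M)<r$.

(c) If $Y_0$ is singular, both sets $\{Y\in\mathcal B:\pm\det Y>0\}$ are nonempty and connected.

*Proof.* (a) Fix a lowest unit eigenvector $v_0$ of $M$. The quadratic form does not increase along the great-circle arc from $v$ to the nearer of $\pm v_0$.

(b) Put $\Upsilon=Y_0^\top Y$, with polar decomposition $\Upsilon=DU$, where $D\succ0$ and $U$ is orthogonal. Then
$$
\|Y-Y_0\|_F^2=\|M^{-1/2}(\Upsilon-M)\|_F^2=\mathrm{Tr}M-\mathrm{Tr}\big(D(U+U^\top)\big)+\mathrm{Tr}(M^{-1}D^2). \tag{10}
$$
We deform $\Upsilon$ through invertible matrices without increasing (10). Write $U$ in real normal form, treating pairs of eigenvalues $-1$ as rotations by $\pi$, and shrink all rotation angles to zero. This increases $U+U^\top$ in the semidefinite order. If $\det U=1$, we reach $\Upsilon=D$ and then follow the segment to $M$. So $\mathcal B^+$ is connected.

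If $\det U=-1$, we reach $U=I-2vv^\top$. As in (a), move $v$ to a lowest eigenvector of $D$, with eigenvalue $\mu$. We are now at the start of the path
$$
\Upsilon_s=\big((1-s)D+sM\big)(I-vv^\top)-\mu vv^\top,\qquad 0\le s\le1.
$$
Its determinant is negative, because $\Upsilon_sv=-\mu v$ and the compression of $\Upsilon_s$ to $v^\perp$ is positive definite. Along it, (10) equals
$$
(1-s)^2\|M^{-1/2}(D-M)(I-vv^\top)\|_F^2+v^\top Mv+2\mu+\mu^2v^\top M^{-1}v .
$$
Hence every point of $\mathcal B^-$ is joined to the family $\Upsilon=M(I-vv^\top)-\mu vv^\top$ indexed by
$$
\{([v],\mu):\ \mu>0,\ v^\top Mv+2\mu+\mu^2v^\top M^{-1}v<r\}.
$$
All members of this family correspond to points of $\mathcal B^-$. The index set is connected by (a) and Lemma 3. It is nonempty exactly when $\lambda_{\min}(M)<r$.

(c) Both determinant signs occur near a singular matrix. Any two points of $\mathcal B$ lie in a ball contained in $\mathcal B$ whose center is invertible, and (b) applies to that ball. ∎

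### B. Proof of Proposition 1

(a) Write $\tilde{\mathsf K}=(\tilde A,\tilde B,\tilde C)$. Following [8], set
$$
\begin{gathered}
\mathsf Y=S^{-1},\qquad \mathsf Z=S+G,\qquad \hat B=-G\tilde B,\qquad \hat C=\tilde C\mathsf Y,\\
\hat A=\mathsf Z(A+B\tilde C)\mathsf Y-G(\tilde BC+\tilde A)\mathsf Y.
\end{gathered}
$$
This is a homeomorphism from the triples with $S,G\succ0$ onto the tuples with $\mathsf P\succ0$, where
$$
\mathsf P=\begin{bmatrix}\mathsf Y&I\\I&\mathsf Z\end{bmatrix},\quad
\mathsf A=\begin{bmatrix}A\mathsf Y+B\hat C&A\\\hat A&\mathsf ZA+\hat BC\end{bmatrix},\quad
\mathsf C=\begin{bmatrix}Q^{1/2}\mathsf Y&Q^{1/2}\\R^{1/2}\hat C&0\end{bmatrix}.
$$
Congruence by $\left[\begin{smallmatrix}\mathsf Y&I\\\mathsf Y&0\end{smallmatrix}\right]$ turns (2) into $\mathsf P\succ0$ and $\mathsf P\succ\mathsf C^\top\mathsf C+\mathsf A^\top\mathsf P^{-1}\mathsf A$. By a Schur complement, this is a strict linear matrix inequality. Next,
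$$
c=\mathrm{Tr}(\mathsf ZX_{11})-2\,\mathrm{Tr}(N^\top\Pi)+\mathrm{Tr}\left(\begin{bmatrix}0\\\Pi\end{bmatrix}^{\!\top}\mathsf P^{-1}\begin{bmatrix}0\\\Pi\end{bmatrix}\right),
$$
and the last term is a matrix-fractional function, which is jointly convex.

(b) The continuous inverse is given by $\Pi=-P_{12}$, $G=P_{12}P_{22}^{-1}P_{12}^\top$, $S=P_{11}-G$, and $\tilde{\mathsf K}=\mathscr T_{G^{-1}\Pi}(\mathsf K)$.

(c) Both $c_0$ and $c_v$ have the form
$$
\mathrm{Tr}\big((S+G)W\big)+\mathrm{Tr}\big(S(X_{11}-W)\big),\qquad 0\prec W\preceq X_{11},
$$
with $W=\Delta$ or $W=\Delta+Nvv^\top N^\top$. The number $x^\top Sx$ bounds the cost of $\tilde{\mathsf K}$ from $(x,x)$, so $S\succeq\hat P$. Also $S+G\succeq P_{\tilde{\mathsf K},11}$. Lemma 1(b) now gives the lower bound $\mathrm{Tr}(\hat PX_{11})+\Psi(W)$.

Conversely, take certificates $P\to P_{\mathsf K_W}$ of $\mathsf K_W$ with $P_{12}$ invertible, and apply the inverse map in (b). By Lemma 1(a),
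$$
S+G=P_{11}\to\hat P+G_W,\qquad S\preceq\begin{bmatrix}I&I\end{bmatrix}P\begin{bmatrix}I&I\end{bmatrix}^\top\to\hat P,
$$
where the inequality holds because $S$ is a Schur complement of $P$. So the lower bound is approached.

(d) Certificates with invertible $P_{12}$ are dense among all certificates. Hence $\inf J=\inf c=J^\star$. By Lemma 1(a), $J(\mathsf K^\star)=\mathrm{Tr}(\hat PX_{11})+\mathrm{Tr}(G_\Delta\Delta)=J^\star$, since $x_0-N\xi_0$ has second moment $\Delta$. ∎

### C. Proof of Theorem 1

*Step 1: $\min\phi>J^\star$.* Let $W=\Delta+ww^\top$ with $w\ne0$. Put $F'=A-L_WC$ and $D=L_W-L_\Delta$. By (8),
$$
\Sigma_\Delta=\Delta+F'\Sigma_\Delta F'^\top-DV_\Delta D^\top.
$$
Multiplying by $G_W$ and taking traces gives
$$
\Psi(W)-\Psi(\Delta)=w^\top G_Ww+\mathrm{Tr}(G_WDV_\Delta D^\top).
$$
Both terms are nonnegative. If the second vanishes, then $G_WD=0$, so $G_W$ solves the Lyapunov equation of $G_\Delta$. Then $G_W=G_\Delta\succ0$, and the first term is positive. Since $\phi$ is continuous on a compact space, the claim follows.

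*Step 2: lifting.* Let
$$
\mathcal L_\gamma=\{(\mathsf K,P):\ P\text{ certifies }\mathsf K,\ \mathrm{Tr}(PX)<\gamma\}.
$$
This open set projects onto $\mathbb K_\gamma$ with convex fibers, so their components correspond by Lemma 3. Split it into $\mathcal L_\gamma^+$, $\mathcal L_\gamma^0$, and $\mathcal L_\gamma^-$ according to the sign of $\det(-N^\top P_{12})$. Proposition 1(b) identifies
$$
\mathcal L_\gamma^\pm=\{(\theta,\Pi):\ c(\theta,\Pi)<\gamma,\ \pm\det(N^\top\Pi)>0\}.
$$
By (3), the fibers over $\theta$ are the sets $\mathcal B^\pm$ of Lemma 4, with $Y=G^{-1/2}\Pi$, $Y_0=G^{1/2}N$, and $r=\gamma-c_0(\theta)$.

*Step 3: the optimal component.* The set $\mathcal L_\gamma^+$ has connected fibers over the convex set $\{c_0<\gamma\}$, so it is connected. Its closure contains $\mathcal L_\gamma^0$, because $\mathcal L_\gamma$ is open. Moreover $P_{\mathsf K^\star,12}=-G_\Delta N$, so certificates of $\mathsf K^\star$ near $P_{\mathsf K^\star}$ give points of $\mathcal L_\gamma^+$.

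Thus the component over $\mathsf K^\star$ contains $\mathcal L_\gamma^+\cup\mathcal L_\gamma^0$, and every other component of $\mathcal L_\gamma$ is a component of $\mathcal L_\gamma^-$. If $\gamma\le J_{\rm red}$, then $\mathcal L_\gamma^0$ is empty by Lemma 2. In that case every component of $\mathcal L_\gamma^-$ arises in this way.

*Step 4: the components of $\mathcal L_\gamma^-$.* Define
$$
\Theta_\gamma^-=\{\theta:c_0(\theta)+\lambda_{\min}(N^\top GN)<\gamma\},\qquad
\mathcal M_\gamma=\{(\theta,[v]):c_v(\theta)<\gamma\},
$$
and consider the coordinate projections
$$
\mathcal L_\gamma^-\longrightarrow\Theta_\gamma^-\longleftarrow\mathcal M_\gamma\longrightarrow\mathbb V_\gamma .
$$
Each is onto with connected fibers. This follows from Lemma 4(b) for the first, Lemma 4(a) for the second, and Proposition 1(a),(c) for the third. By Lemma 3, all four sets have corresponding components. With Step 3, this gives the injection in (b) and proves (c).

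*Step 5: depths.* For $\gamma'<\gamma$, each projection in Steps 2 and 4 restricts to a surjection between the sets at level $\gamma'$. Therefore $\mathcal C$ meets $\mathbb K_{\gamma'}$ if and only if $\mathcal V$ meets $\mathbb V_{\gamma'}$. This gives $\inf_{\mathcal C}J=\inf_{\mathcal V}\phi$, and Step 1 then gives (a). ∎

### D. Proof of Corollary 1

We first show that any order-$n$ controller with accumulated cost below $J_{\rm red}$ is stabilizing and observable. Since $X\succ0$, its cost is finite from every initial state. Thus $u_t\to0$ and $Q^{1/2}x_t\to0$, and observability of $(Q^{1/2},A)$ gives $x_t\to0$.

The observable part of the controller has input and output tending to zero, so its state tends to zero. That part is therefore a stabilizing controller, started at a linear image of $\xi_0$, with the same cost. If its order were less than $n$, padding it to order $n-1$ would contradict the definition of $J_{\rm red}$. This proves the claim.

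The accumulated cost is a supremum of polynomials, so it is lower semicontinuous on the whole parameter space. Hence $\mathcal F=\{\mathsf K\in\mathcal C:J(\mathsf K)\le J(\mathsf K(0))\}$ is closed in that space.

Suppose $\mathsf K\in\mathcal C$ is stationary. Differentiating $J(\mathscr T_{H^{-1}}(\mathsf K))=\mathrm{Tr}(\bar H^\top P_{\mathsf K}\bar HX)$ at $H=I$ gives
$$
-N^\top P_{\mathsf K,12}=P_{\mathsf K,22}.
$$
The right side is positive definite, because $P_{\mathsf K}\succ0$ for observable stabilizing controllers [12, Lemma 3]. Certificates near $P_{\mathsf K}$ then give points of $\mathcal L_\gamma^+$, contradicting Step 3 above.

The flow stays in $\mathcal F$ and satisfies $\int\|\dot{\mathsf K}\|^2dt\le J(\mathsf K(0))$. It is bounded on finite time intervals, so it exists for all time. If $\|\mathsf K(t)\|$ did not tend to infinity, the flow would have an $\omega$-limit point in $\mathcal F$. Such a point of a gradient flow is stationary, which is impossible. ∎

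### E. Proof of Theorem 2

(a) For $\gamma>J^\star$, the set $\{c<\gamma\}$ is nonempty, open, and convex. The condition $\mathrm{rank}\,\Pi<n$ defines an algebraic set of codimension $q-n+1\ge2$, so removing it leaves a connected set. Hence
$$
\mathcal Z=\{(\theta,\Pi,\Xi):\ c(\theta,\Pi)<\gamma,\ H\Xi=I_n\},\qquad H=G^{-1}\Pi,
$$
is connected: its fibers in $\Xi$ are affine, and $\Xi=H^\top(HH^\top)^{-1}$ is a continuous section.

Send each point of $\mathcal Z$ to the controller $(\Xi\tilde AH,\Xi\tilde B,\tilde CH)$. Its closed-loop matrix $\bar\Xi\mathcal A_{\tilde{\mathsf K}}\bar H$ is stable. The vector $H\xi_t$ evolves as the state of $\tilde{\mathsf K}$, so the cost is at most $c(\theta,\Pi)$. The image of $\mathcal Z$ is thus a nonempty connected subset of $\mathbb K_\gamma$.

Now take any $\gamma$ and any $\mathsf K\in\mathbb K_\gamma$. Choose a certificate with $\mathrm{Tr}(PX)<\gamma$ and $\mathrm{rank}\,P_{12}=n$. Put
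$$
\Pi=-P_{12},\quad G=\Pi P_{22}^{-1}\Pi^\top,\quad S=P_{11}-G,\quad H=G^{-1}\Pi,\quad\Xi=P_{22}^{-1}\Pi^\top .
$$
These satisfy the hypotheses of Lemma 2, and $\bar\Xi^\top P\bar\Xi=\left[\begin{smallmatrix}S+G&-G\\-G&G\end{smallmatrix}\right]$. Part (a) of that lemma gives $\theta\in\Theta$ with $c(\theta,\Pi)\le\mathrm{Tr}(PX)<\gamma$. In particular $\gamma>J^\star$.

By Lemma 2(b), $P$ certifies the image of $(\theta,\Pi,\Xi)$. It therefore certifies the whole segment from that image to $\mathsf K$, and the segment lies in $\mathbb K_\gamma$.

(b) Let $\gamma>J^\star$, and split $\mathcal L_\gamma$ by the sign of $\det\Pi$. By Lemma 4(c), both open parts project onto $\{c_0<\gamma\}$ with connected fibers. Each is therefore connected and meets $\mathcal L_{\gamma'}$ for every $\gamma'>J^\star$. Their union is dense in $\mathcal L_\gamma$, and the claim follows. ∎

### F. Proof of Theorem 3

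*Step 1: the data.* Take (5) with $\ell=2$, $d=k$, and $\alpha=\frac12$. This plant is stable. Choose distinct $\lambda_1,\dots,\lambda_k\in(0,\frac12)$, and let
$$
\Lambda=\mathrm{diag}(\lambda_i),\qquad
\Delta=\begin{bmatrix}\frac12(I+\Lambda^2)&\Lambda\\\Lambda&\frac12(I+\Lambda^2)\end{bmatrix}\succ0 .
$$
For this plant, (1) is equivalent to
$$
\Sigma=\begin{bmatrix}V&W_{12}\\W_{12}^\top&W_{22}\end{bmatrix},\qquad V+W_{12}^\top V^{-1}W_{12}=W_{11}+W_{22}. \tag{11}
$$
Thus $V_\Delta=I$ and $L_\Delta=[\Lambda\ \ \frac12I]^\top$.

The pair $(A-BK^\star,L_\Delta)$ splits into $k$ two-dimensional blocks. Their controllability determinants are $\frac25\lambda_i^2-\frac14\neq0$. So $\mathsf K_\Delta$ is controllable as well as observable.

*Step 2: expansion.* At $W=\Delta$, the derivative of (11) in $V$ is the invertible map $U\mapsto U-\Lambda U\Lambda$. By the implicit function theorem and uniqueness in (1), $V_W$ is analytic near $\Delta$.

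Let $W=\Delta+ww^\top$ with $w=(f,g)$, and put $U=V_W-I$. Completing the square in (11) gives
$$
U-\Lambda U\Lambda=ff^\top+gg^\top-\Lambda fg^\top-gf^\top\Lambda-\Gamma^\top V_W^{-1}\Gamma,\qquad\Gamma=fg^\top-U\Lambda .
$$
Let $U^{(1)}$ solve this equation with the last term omitted. Then
$$
\mathrm{Tr}V_W=k+\psi_2(w)-\psi_4(w)+O(\|w\|^6),
$$
where
$$
\psi_2=\sum_i\Big(f_i^2+\frac{(g_i-\lambda_if_i)^2}{1-\lambda_i^2}\Big),\qquad
\psi_4=\sum_{i,j}\frac{(f_jg_i-\lambda_iU^{(1)}_{ji})^2}{1-\lambda_i^2}.
$$
On the subspace $w=N_1s:=(\Lambda s,s)$, we have $U^{(1)}_{ij}=\kappa_{ij}s_is_j$, where
$$
\kappa_{ij}=1-\frac{(\lambda_i-\lambda_j)^2}{1-\lambda_i\lambda_j}=\lambda_i\lambda_j+\frac{(1-\lambda_i^2)(1-\lambda_j^2)}{1-\lambda_i\lambda_j}.
$$
Consequently $\psi_2(N_1s)=\|s\|^2$, and
$$
\psi_4(N_1s)=\sum_{i,j}\frac{(1-\lambda_i^2)(\lambda_i-\lambda_j)^2}{(1-\lambda_i\lambda_j)^2}s_i^2s_j^2=\frac12\sum_{i,j}(1-\kappa_{ij}^2)s_i^2s_j^2 ,
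$$
where the last step symmetrizes in $i$ and $j$.

The matrix $[1/(1-\lambda_i\lambda_j)]$ is the Gram matrix of the independent sequences $(\lambda_i^t)_{t\ge0}$. Hence $[\kappa_{ij}]\succ0$. By the Schur product theorem, $\mathcal H:=[\kappa_{ij}^2]\succ0$.

*Step 3: the cross-correlation.* Since $\psi_2$ is positive definite, we can choose $N_2\in\mathbb R^{2k\times k}$ with $\psi_2(N_1s+N_2\sigma)=\|s\|^2+2\|\sigma\|^2$. Put $\beta=\mathcal H\mathbf 1/k$. For small $\varepsilon>0$, define
$$
N=\sqrt\varepsilon\,\big[\,N_1\,\mathrm{diag}(1-\varepsilon\beta_i)^{1/2}\quad N_2\,\big]\in\mathrm{GL}_n,\qquad X_{11}=\Delta+NN^\top .
$$
Let $v=(s,\sigma)$ be a unit vector, and put $\tau=(s_i^2)_i-\mathbf 1/k$. Step 2 gives, uniformly in $v$,
$$
\mathrm{Tr}V_{\Delta+Nvv^\top N^\top}=b_\varepsilon+\varepsilon\|\sigma\|^2+\tfrac{\varepsilon^2}{2}\tau^\top\mathcal H\tau+O(\varepsilon^2\|\sigma\|+\varepsilon^3), \tag{12}
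$$
where $b_\varepsilon=k+\varepsilon-\frac{\varepsilon^2}2(1+\mathbf 1^\top\mathcal H\mathbf 1/k^2)$.

If $\sigma=0$ and $s\in\{\pm k^{-1/2}\}^k$, then (12) equals $b_\varepsilon+O(\varepsilon^3)$. If some $s_i=0$, then $\tau^\top\mathcal H\tau\ge\eta:=\lambda_{\min}(\mathcal H)/k^2$. Completing the square in $\|\sigma\|$ shows that (12) is then at least $b_\varepsilon+\varepsilon^2\eta/2-O(\varepsilon^3)$. Set
$$
\gamma=\alpha^2\,\mathrm{Tr}X_{11}+\omega\,(b_\varepsilon+\varepsilon^2\eta/4).
$$
By (6), for small $\varepsilon$ the set $\mathbb V_\gamma$ avoids every hyperplane $s_i=0$ and contains points with every sign pattern of $s$. Up to an overall sign, the pattern is locally constant on $\mathbb V_\gamma$. So $\mathbb V_\gamma$ has at least $2^{k-1}$ components, and $\gamma>\min\phi>J^\star$.

*Step 4: the level.* The second moment of $(x_0,H\xi_0)$ dominates $\mathrm{diag}(\Delta,0)$ for every $H$. By Lemma 1(c),
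$$
J_{\rm red}\ge\mathrm{Tr}(\hat P\Delta)+\Psi(\Delta)+\delta_0
$$
for some $\delta_0>0$ independent of $\varepsilon$. Meanwhile $\gamma\to\mathrm{Tr}(\hat P\Delta)+\Psi(\Delta)$ as $\varepsilon\to0$. Hence $\gamma\le J_{\rm red}$ for small $\varepsilon$, and Theorem 1(c) applies. ∎

### G. Proof of Theorem 4

We reduce from the NP-complete problem PARTITION [15]: given positive integers $a=(a_1,\dots,a_k)$ with $k\ge2$, decide whether $a^\top\varsigma=0$ for some $\varsigma\in\{\pm1\}^k$.

*Step 1: the plant.* Put $n_j=2k^2j+j^2$ for $1\le j\le k$, and $n=n_k$. The sum $n_i+n_j$ determines $i+j$ and $i^2+j^2$, hence the unordered pair $\{i,j\}$. Take (5) with $d=1$, $\ell=n$, and $\alpha=4^n$, and let $\Delta=I/n$.

With a controller of order $n-1$, the closed-loop characteristic polynomial is
$$
(z^n-\alpha)\det(zI-A_{\mathsf K})-C_{\mathsf K}\,\mathrm{adj}(zI-A_{\mathsf K})B_{\mathsf K}.
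$$
Its coefficient of $z^{n-1}$ is $-4^n$. A stable monic polynomial of degree $2n-1$ has all coefficients of modulus at most $2^{2n-1}$. Hence $J_{\rm red}=\infty$.

*Step 2: the function $\phi$.* Let $A_0=A-\alpha BC$, the nilpotent shift, and let $\Phi(z)=C(zI-A_0)^{-1}=(z^{-1},\dots,z^{-n})$. Equation (1) is unchanged when $A$ is replaced by $A_0$. Multiplying that form of (1) by $\Phi$ on the left and $\Phi^*$ on the right gives, for $|z|=1$,
$$
\Phi W\Phi^*=V_W\,|1+\Phi(L_W-\alpha B)|^2=V_W\,|\det(zI-A+L_WC)|^2 .
$$
The last polynomial is monic and stable. Write $p_w=\Phi w$, and let $\langle\cdot\rangle$ denote the mean over the unit circle. Jensen's formula gives the classical Kolmogorov–Szegő identity
$$
\log V_{\Delta+ww^\top}=\big\langle\log(1+|p_w|^2)\big\rangle . \tag{13}
$$

*Step 3: encoding.* Let $\mathcal E=\{\sum_js_je_{n_j}:a^\top s=0\}\subset\mathbb R^n$, where $e_i$ are the standard basis vectors. Let $E$ be the orthogonal projector onto $\mathcal E$, a rational matrix. For a rational $\delta\in(0,1)$, set
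$$
\varepsilon=\delta^2,\qquad N=\delta(2I-E),\qquad X_{11}=\Delta+NN^\top.
$$
Decompose a unit vector as $v=v_1+v_2$, with $v_1=\sum_js_je_{n_j}\in\mathcal E$ and $v_2\perp\mathcal E$. Then $\langle|p_{Nv}|^2\rangle=\varepsilon(1+3\|v_2\|^2)$. The distinctness of the pair sums gives
$$
\langle|p_{v_1}|^4\rangle=2\|s\|^4-\sum_js_j^4 .
$$
We now expand (13), using $|p_w|\le\sqrt n\|w\|$ and $|\log(1+t)-t+t^2/2|\le t^3/3$ for $t\ge0$. With $b=\varepsilon-\varepsilon^2(1-\frac1{2k})$ and $\chi(s)=\sum_j(s_j^2-\frac1k)^2$,
$$
\log V_{\Delta+Nvv^\top N^\top}=b+3\varepsilon\|v_2\|^2+\tfrac{\varepsilon^2}2\chi(s)+O(\varepsilon^2\|v_2\|+\varepsilon^3). \tag{14}
$$
Here and below, the implied constants are bounded by a fixed polynomial in $n$, independently of $a$.

If a partition $\varsigma$ exists, choose $s=\varsigma/\sqrt k$ and $v_2=0$. Then (14) equals $b+O(\varepsilon^3)$.

If none exists, let $\varsigma\in\{\pm1\}^k$ carry the signs of $s$. Since $a^\top s=0$ and $|a^\top\varsigma|\ge1$, we have $\|s-\varsigma/\sqrt k\|\ge1/(\sqrt k\|a\|)$. Therefore
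$$
\chi(s)\ge\tfrac1k\|s-\varsigma/\sqrt k\|^2\ge\eta:=\frac1{k^2\|a\|^2}.
$$
Completing the square in $\|v_2\|$ shows that (14) is at least $b+\varepsilon^2\eta/2-O(\varepsilon^3)$ for every $v$.

*Step 4: the threshold.* Put $b'=b+\varepsilon^2\eta/4>0$ and
$$
\gamma=\alpha^2\,\mathrm{Tr}X_{11}+\omega\,(1+b'+b'^2/2).
$$
Since $V_\Delta=1$, we have $\gamma>J^\star$. Also $\log(1+b'+b'^2/2)=b'+O(\varepsilon^3)$.

Take $\delta=\eta/\pi(n)$ for a sufficiently large fixed integer polynomial $\pi$, so that the $O(\varepsilon^3)$ terms total less than $\varepsilon^2\eta/4$. By (6), $\mathbb V_\gamma$ is nonempty if and only if a partition exists. By Theorem 1(c), this holds if and only if $\mathbb K_\gamma$ is disconnected. All data are rational and computable in time polynomial in the size of $a$. ∎
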